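\documentclass[letterpaper, 12 pt, onecolumn, conference]{ieeeconf}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Analytic Velocity--Free History Stacks for Multi--Joint Revolute Arms: Every Order of Accuracy, but No Exact Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This work asks whether the history stack of a concurrent learning controller can satisfy its regression equation exactly when velocities are not measured. The plant is a serial revolute arm with at least two joints, distinct consecutive axes, and all inertial and viscous parameters unknown. The stack may be computed from positions and torques by any finite dimensional, real analytic filter that has finitely many sampling instants and no finite escape time. For every nontrivial stack of this kind and almost every parameter vector, the regression equation is shown to fail on an open dense set of motions. Overparameterization does not help. The obstruction disappears at every finite order: if the desired trajectory passes an off--line rank test and the initial velocity is known, then for each $K$ there is a stack in the same class that has full rank near the desired trajectory and a residual of order $K$ in the position and velocity tracking errors. For a single joint, an exact stack exists.
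\end{abstract}

\section{Introduction}

When the parameters of a mechanical system are to be identified without persistent excitation, recorded data can take the place of continued excitation. Concurrent learning \cite{Chowdhary} stores a regression equation $\cU=\cY\theta$ in a history stack and keeps using it in the update law. The state derivatives needed in the original method were estimated in \cite{Kamalapurkar17} and removed by integration in \cite{Parikh}. For manipulators, exact regression equations have been obtained from the filtered dynamics \cite{PanYu} and from the power balance \cite{Romero}, \cite{Cervantes}, in each case with measured velocities. When only positions are measured, an exact stack is available for second order linear systems \cite{KamalapurkarLin}. Its nonlinear counterpart \cite{KamalapurkarNL} fills the stack from an observer, purges it repeatedly and achieves ultimate boundedness. Zergeroglu, Tatlicioglu and Obuz \cite{ZTO} proposed instead to pair the filtered torque with a regression matrix evaluated along the desired trajectory. Their stack needs no velocities and its rank can be checked in advance, but its regression equation holds only up to a residual $\Omega$. This raises the question of whether a better filter could make $\Omega$ vanish.

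In this work, the question is answered for finite dimensional, analytic, forward complete filters and serial revolute arms with distinct consecutive axes and fully unknown parameters. With two or more joints the answer is negative. For almost every arm, linearly independent outputs of such a filter remain linearly independent when position and torque are tied together by the equations of motion (Theorem \ref{Thm1}). The negative answer persists for a filter that is tailored to a given desired compensation controller, whose estimate is held during recording, as the reference varies (Theorem \ref{Thm2}). On the other hand, under a rank condition on the desired trajectory and with known initial velocity, the first order residual bound of \cite{ZTO} can be improved to any prescribed order (Theorem \ref{Thm3}).

The closest obstructions known to us concern changes of coordinates that make the dynamics linear in the velocities when the inertia matrix is known \cite{Spong}, \cite{Venkatraman}. They do not address relations created by adding filter states or by multiplying stored values, both of which are allowed here. Our proof uses the Volterra expansion of an analytic system \cite{Lesiak}, and is guided by the principle that iterated integrals are independent once exact integrands have been removed \cite{Chen}, \cite{DDMS}. The main task is to determine these integrands for an arbitrary revolute arm. The positive result builds on modulating functions \cite{Shinbrot}.

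\section{Dynamic Model and Properties}\label{model}

Consider an $n$ joint manipulator described by
\begin{equation}
\cE[q]+G(q)+F_d\dot q=\tau,\qquad \cE[q]\triangleq\frac{d}{dt}\left(M(q)\dot q\right)-\frac12\nabla_q\left(\dot q^TM(q)\dot q\right) \label{modal}
\end{equation}
where $q,\tau\in\R^n$ are the joint positions and torques, $M$ is the inertia matrix, $G$ is the gravity vector and $F_d$ is the diagonal viscous friction matrix. The inertial torque $\cE[q]$ is the usual $M\ddot q+C\dot q$.

\begin{assumption}\label{Ass1}
The manipulator is a serial chain of rigid links with a fixed base, revolute joints and known kinematics. Consecutive joint axes are distinct lines. The ten inertial parameters of each link and the $n$ friction coefficients are unknown. The vector $\theta\in\R^p$ is either this full list or a vector of base parameters, that is, the image of the list under a linear map onto $\R^p$ through which the model factors.
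\end{assumption}

Parallel and intersecting axes are allowed. Assumption \ref{Ass1} is in force throughout, and it implies two standard properties.

\begin{property}\label{P1}
The entries of $M$ and $G$ are trigonometric polynomials in $q$. The terms $M$, $G$, $F_d$ are linear in $\theta$, so \eqref{modal} can be written as $Y(q,\dot q,\ddot q)\theta=\tau$ and makes sense for every $\theta\in\R^p$. The set $\Theta$ of those $\theta$ for which $M(q)$ is positive definite for all $q$ is open and nonempty.
\end{property}

\begin{property}\label{P2}
The matrix $M$ does not depend on $q_1$. Hence, with the one--form $\omega\triangleq\sum_jM_{1j}\,dq_j$, every solution of \eqref{modal} satisfies
\begin{equation}
\int_0^t\tau_1\,ds=\Big[\omega(\dot q)+(F_d)_{11}q_1\Big]_0^t+\int_0^tG_1(q)\,ds. \label{mom}
\end{equation}
\end{property}

Data are recorded on an interval $[0,T]$, on which the desired trajectory $q_d$ is smooth. We write $e\triangleq q_d-q$, $Y[q]\triangleq Y(q,\dot q,\ddot q)$ and $Y_d\triangleq Y[q_d]$. The set of smooth motions with $q(0)=q_d(0)$ and $\dot q(0)=\dot q_d(0)$ is denoted by $\cQ$ and carries the $C^\infty$ topology. Thus the negative results below hold even when the initial state is known. The set of continuous torque signals is denoted by $\cT$.

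\section{Velocity--Free History Stacks}\label{negative}

\subsection{Filter Class \& Residual Development}

In \cite{ZTO}, the signals $\tau$ and $Y_d$ are passed through a first order filter and sampled. We admit any filter of the form
\begin{eqnarray}
\dot\xi&=&A_i(d(t),\xi,q,\tau),\qquad t_{i-1}<t<t_i,\quad i=1,\dots,N, \label{flow}\\
\xi(t_i^+)&=&R_i\left(\xi(t_i^-),q(t_i),\tau(t_i)\right),\qquad i=0,\dots,N, \label{reset}
\end{eqnarray}
where $0=t_0<\dots<t_N=T$, the value $\xi(0^-)$ is fixed, and $d$ is a known smooth vector signal, which may contain $t$, $q_d$ and derivatives of $q_d$. The state $\xi$ evolves in an open subset of a Euclidean space. The maps $A_i$ and $R_i$ are real analytic and are defined for all $q,\tau\in\R^n$. The solution is required to exist on $[0,T]$ for all continuous signals $q$ and $\tau$.

A \emph{stored value} is a functional $\psi(q,\tau)=h(\xi(T^+))$ with $h$ real analytic. Since filters can be run in parallel, sums and products of stored values are stored values. The class contains samples, linear filters, windowed and iterated integrals, least squares recursions, determinants, and forward complete analytic observers. By the standard theory of differential equations, stored values are continuous in the supremum norm, and they are analytic in any parameters on which the inputs depend analytically.

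A \emph{stack} is a matrix $\cY$ with $p$ columns together with a vector $\cU$ with the same number of rows, all entries being stored values. It is \emph{nontrivial} if some entry is not identically zero on $\cQ\times\cT$. Its residual is
\begin{equation}
\Omega(q,\theta)\triangleq\cU(q,Y[q]\theta)-\cY(q,Y[q]\theta)\,\theta. \label{Omega}
\end{equation}
To see the role of $\Omega$, suppose that the stack is retained for $t\geq T$ in the update law
\begin{equation}
\dot{\hat\theta}=\Gamma Y_d^T\eta+k_\theta\Gamma\cY^T\left(\cU-\cY\hat\theta\right) \label{update}
\end{equation}
of \cite{ZTO}, where $\Gamma>0$, $k_\theta>0$, $Y_d$ is bounded and $\eta$ is a filtered tracking error. If $\eta\to0$ and $\hat\theta\to\theta$, then $\dot{\hat\theta}$ tends to the constant $k_\theta\Gamma\cY^T\Omega$. Convergence therefore requires
\begin{equation}
\cY^T\Omega=0. \label{necessary}
\end{equation}

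\begin{remark}
The convergence proofs in \cite{ZTO} bound $\Vert\cY^T\Omega\Vert$ by a multiple of the current tracking error. As $\cY^T\Omega$ is constant once it has been stored, such a bound is compatible with convergence only if \eqref{necessary} already holds. Those convergence statements are not used here.
\end{remark}

\subsection{Exactness Analysis}

Scaling $\theta$ scales the torque and leaves the motion unchanged. This suggests expanding a stored value in powers of the torque, with coefficients
\begin{equation}
\psi^{[k]}(q,\tau)\triangleq\frac1{k!}\left.\frac{\partial^k}{\partial s^k}\psi(q,s\tau)\right|_{s=0}. \label{taylor}
\end{equation}

\begin{lemma}\label{Lem1}
Let $n\geq2$, and let $\Phi(q,\tau,\theta)=\sum_jc_j(\theta)\psi_j^{[k_j]}(q,\tau)$ be a finite sum in which the $c_j$ are polynomials and the $\psi_j$ are stored values. If $\Phi(q,Y[q]\theta,\theta)=0$ for all $q\in\cQ$ and $\theta\in\R^p$, then $\Phi=0$ on $\cQ\times\cT\times\R^p$.
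\end{lemma}

The proof is given in Appendices \ref{appA} and \ref{appB}. It inserts short, fast loops into the motion. A filter driven by position alone barely responds to them, whereas the torque becomes large, and this isolates the leading part of $\Phi$. That part could cancel only through a momentum balance of the arm. The only available balance turns out to be \eqref{mom}, from which the velocity cannot be eliminated.

\begin{theorem}\label{Thm1}
Let Assumption \ref{Ass1} hold with $n\geq2$.

(i) Let the stored values $\psi_1,\dots,\psi_m$ be linearly independent on $\cQ\times\cT$. There is a closed set $\mathcal N\subset\R^p$ of measure zero such that, for every $\theta\notin\mathcal N$ and every nonzero $c\in\R^m$, the function
\begin{equation}
\rho(q)\triangleq\sum_{j=1}^mc_j\psi_j(q,Y[q]\theta) \label{rho}
\end{equation}
is nonzero on an open dense subset of $\cQ$. Moreover, there are $q^*\in\cQ$, an integer $K\geq0$ and $\kappa\neq0$ with
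\begin{equation}
\rho\left(q_d+\lambda(q^*-q_d)\right)=\kappa\lambda^K+O(\lambda^{K+1})\quad\text{as }\lambda\to0. \label{finiteorder}
\end{equation}

(ii) For every nontrivial stack and every $\theta$ outside a closed set of measure zero, some component of $\Omega(\cdot,\theta)$ has both of these properties. In particular, no nontrivial stack is exact on a nonempty open subset of $\cQ\times\Theta$.
\end{theorem}

\begin{proof}
Let $V$ be the span of the $\psi_j$ as functions on $\cQ\times\cT$, and let $V_k$ consist of those $\psi\in V$ with $\psi^{[l]}=0$ for all $l<k$. Since $s\mapsto\psi(q,s\tau)$ is analytic on $\R$, the intersection of the $V_k$ is zero. A change of basis does not affect (i), so we may assume that the $\psi_j$ are obtained by choosing, for each $k$, a basis of a complement of $V_{k+1}$ in $V_k$. Their first nonzero coefficients $\psi_j^{[k_j]}$ are then linearly independent. Indeed, those with the same $k_j$ are independent by construction, and different values of $k_j$ give different degrees of homogeneity in $\tau$.

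For each $q\in\cQ$, the entries of the row vector $\big(\psi_j^{[k_j]}(q,Y[q]\theta)\big)_{j=1}^m$ are polynomials in $\theta$. Suppose that these rows span a proper subspace over the field of rational functions of $\theta$. After clearing denominators, a nonzero polynomial vector $c(\theta)$ annihilates all of them. By Lemma \ref{Lem1}, this contradicts the independence just shown. Hence there are $q^1,\dots,q^m\in\cQ$ for which the polynomial
\begin{equation}
\Delta_0(\theta)\triangleq\det\left[\psi_j^{[k_j]}(q^i,Y[q^i]\theta)\right]_{i,j}
\end{equation}
is not zero. The function $\Delta(\theta)\triangleq\det[\psi_j(q^i,Y[q^i]\theta)]_{i,j}$ is analytic on $\R^p$ and satisfies
\begin{equation}
\Delta(s\theta)=s^{k_1+\dots+k_m}\left(\Delta_0(\theta)+O(s)\right).
\end{equation}
Thus $\Delta\not\equiv0$, and its zero set $\mathcal N$ is closed and has measure zero.

If $\theta\notin\mathcal N$ and $c\neq0$, then $\rho(q^*)\neq0$ for some $q^*\in\{q^1,\dots,q^m\}$. For any $q\in\cQ$, the function $\lambda\mapsto\rho(q+\lambda(q^*-q))$ is analytic on $\R$ and nonzero at $\lambda=1$. Its zeros are therefore isolated and of finite order. This gives density and \eqref{finiteorder}, and openness follows from continuity.

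For (ii), choose a row of the stack that contains a nonzero entry, and let the $\psi_j$ be a basis of the span of its entries. The corresponding component of $\Omega$ has the form \eqref{rho}, where $c$ is an affine function of $\theta$ that is not identically zero. It remains to add the zero set of $c$ to $\mathcal N$.
\end{proof}

\begin{remark}
In part (i), $c$ may depend on $\theta$ in any way. The theorem therefore covers overparameterized regressions and equations that are polynomial in $\theta$. It also covers any rule that uses the data to select one of finitely many nontrivial stacks, because a finite intersection of open dense sets is open and dense. The exceptional set cannot be omitted, since a filter that simulates one particular arm reproduces the position of that arm exactly.
\end{remark}

\subsection{Closed Loop Recording}

The stack of \cite{ZTO} receives the reference of the controller that generates the motion. To account for this information, we keep the common initial state of $q$ and $q_d$ fixed and let $q_d$ itself range over $\cQ$. On $[0,T]$, let
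\begin{equation}
\tau=Y[q_d]\theta_0+C_cx_c+D_ce,\qquad\dot x_c=A_cx_c+B_ce,\qquad x_c(0)=0, \label{controller}
\end{equation}
where $\theta_0\in\Theta$ and the matrices are constant. The output feedback controller of \cite{ZTO} has this form when its estimate is held at $\theta_0$ during recording. The filter may now receive $q_d$, $\dot q_d$, $\ddot q_d$ as further inputs, under the same analyticity and existence requirements. Its maps, sampling instants and signal $d$ may depend on \eqref{controller}, but are the same for all references.

\begin{theorem}\label{Thm2}
Let Assumption \ref{Ass1} hold with $n\geq2$, and let the stack be recorded as just described. If $\cY\neq0$ in at least one closed loop run, then for almost every $\theta\in\Theta$ condition \eqref{necessary} fails for an open dense set of references in $\cQ$. For these references, \eqref{update} with the retained stack and bounded $Y_d$ cannot yield both $\eta\to0$ and $\hat\theta\to\theta$.
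\end{theorem}

\begin{proof}
Read \eqref{controller} as a differential equation for $(q_d,\dot q_d,x_c)$ with inputs $(q,\tau)$. It describes an arm with parameters $\theta_0$ coupled to a linear system, and so it is analytic. For continuous inputs, the sum of the kinetic energy of that arm and $1+\Vert q_d\Vert^2+\Vert x_c\Vert^2$ grows at most exponentially. Its solutions therefore exist on $[0,T]$, and the same argument applies to the closed loop for $\theta\in\Theta$.

After this equation is appended to the filter, $(\cY^T\cY,\cY^T\cU)$ is a nontrivial stack driven by $(q,\tau)$ alone, with residual $\cY^T\Omega$. For almost every $\theta\in\Theta$, Theorem \ref{Thm1} provides a motion $q$ on which this residual is nonzero. Driving the appended equation with $(q,Y[q]\theta)$ produces a reference in $\cQ$ whose closed loop motion is $q$. Finally, the closed loop residual is continuous in the reference and analytic along every line in $\cQ$, so the set on which it is nonzero is open and dense.
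\end{proof}

\begin{remark}\label{scope}
Theorems \ref{Thm1} and \ref{Thm2} concern the class \eqref{flow}, \eqref{reset} on a finite interval. They do not apply to nonanalytic devices such as sliding mode differentiators \cite{Levant}, to unbounded time--varying gains, to delay lines, or to iterative processing of the whole record as in \cite{Gautier}. Nor do they exclude asymptotic convergence with a stack that is refreshed indefinitely.
\end{remark}

\section{Stacks of Prescribed Order}\label{positive}

By \eqref{finiteorder}, each nontrivial stack has only a finite order of accuracy for almost every arm. We now show that this order can be made as large as desired within the same class. The reference is again fixed and is required to satisfy
\begin{equation}
\int_0^TY_d^TY_d\,dt>0. \label{rank}
\end{equation}
This holds whenever the off--line stack of \cite{ZTO} has full rank, and it presupposes base parameters. In this section $q$ is any smooth motion with $\dot q(0)=\dot q_d(0)$, and $\varepsilon\triangleq\max_{[0,T]}\left(\Vert e\Vert+\Vert\dot e\Vert\right)$.

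\subsection{Second Order Design}

Let $\vartheta\in\R^p$ be a free variable, and let a subscript $\vartheta$ indicate that a model term is evaluated at $\vartheta$. For a smooth matrix function $\phi(t,\vartheta)$ with $n$ columns, define
\begin{eqnarray}
H_\phi(t,x,v)&\triangleq&\dot\phi M_\vartheta(x)v+\phi\left[\tfrac12\nabla_x\left(v^TM_\vartheta(x)v\right)-G_\vartheta(x)-F_{d,\vartheta}v\right],\\
B_\phi(t)&\triangleq&\partial_vH_\phi(t,q_d,\dot q_d).
\end{eqnarray}
At $\vartheta=\theta$, the model \eqref{modal} gives
\begin{equation}
\big[\phi M\dot q\big]_0^t=\int_0^t\left(\phi\tau+H_\phi(s,q,\dot q)\right)ds. \label{weak}
\end{equation}
Given a velocity surrogate $\hat v$, we replace the right hand side by the velocity--free expression
\begin{equation}
I_\phi[\hat v](t)\triangleq\int_0^t\left(\phi\tau+H_\phi(s,q,\hat v)-B_\phi\hat v-\dot B_\phi q\right)ds+\big[B_\phi q\big]_0^t. \label{Iphi}
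\end{equation}
Integration by parts shows that, at $\vartheta=\theta$,
\begin{equation}
I_\phi[\hat v](t)-\big[\phi M\dot q\big]_0^t=\int_0^t\left(H_\phi(s,q,\hat v)-H_\phi(s,q,\dot q)-B_\phi(\hat v-\dot q)\right)ds. \label{gain}
\end{equation}
If $\hat v-\dot q=O(\varepsilon^k)$ with $k\geq1$, then $\partial_vH_\phi-B_\phi=O(\varepsilon)$ on the segment between $\dot q$ and $\hat v$. The right hand side of \eqref{gain} is then $O(\varepsilon^{k+1})$.

Choose $\varphi\triangleq t(T-t)Y_d^T$. The expression $I_\varphi[\dot q_d](T)$ is affine in $\vartheta$ and defines a stack through
\begin{equation}
\cU-\cY\vartheta\triangleq I_\varphi[\dot q_d](T). \label{second}
\end{equation}
Here $\cU=\int_0^T\varphi\tau\,dt$ and $\cY=\int_0^T\varphi Y_d\,dt+O(\varepsilon)$, so $\cY$ is invertible for small $\varepsilon$ by \eqref{rank}. Since $\varphi$ vanishes at both ends, \eqref{gain} yields $\Omega=O(\varepsilon^2)$.

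\begin{remark}
For $n=1$ the inertia is constant, so $\partial_vH_\varphi=B_\varphi$ and the right hand side of \eqref{gain} vanishes. The stack \eqref{second} is then exact on every motion. Hence the condition $n\geq2$ in Theorem \ref{Thm1} is necessary.
\end{remark}

\subsection{Accuracy Analysis}

\begin{theorem}\label{Thm3}
Let Assumption \ref{Ass1} and \eqref{rank} hold. For every integer $K\geq1$ there is a stack with $\cY\in\R^{p\times p}$, designed without knowledge of $\theta$, that has the following property. For each compact $\Theta_0\subset\Theta$ there are $\varepsilon_0,\gamma_0>0$ such that
\begin{equation}
\Vert\cY^{-1}\Vert\leq\gamma_0,\qquad\Vert\Omega(q,\theta)\Vert\leq\gamma_0\,\varepsilon^K \label{orderK}
\end{equation}
whenever $\theta\in\Theta_0$, $\dot q(0)=\dot q_d(0)$ and $\varepsilon\leq\varepsilon_0$.
\end{theorem}

\begin{proof}
All estimates below are uniform in $t\in[0,T]$ and $\theta\in\Theta_0$. Let $M_d\triangleq M_\vartheta(q_d(t))$ and $D\triangleq\det M_d$. Starting from $\hat v_1=\dot q_d$ and $m_1=0$, set $\phi_k\triangleq D^{2m_k+1}I_n$, $m_{k+1}\triangleq2m_k+2$ and
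\begin{equation}
\hat v_{k+1}\triangleq M_d^{-1}\left\{\frac{I_{\phi_k}[\hat v_k](t)+\phi_k(0)M_\vartheta(q(0))\dot q_d(0)}{D^{2m_k+1}}-\left(M_\vartheta(q)-M_d\right)\hat v_k\right\}. \label{recursion}
\end{equation}
We claim that $D^{m_k}\hat v_k$ is a polynomial in $\vartheta$ whose coefficients are analytic functions of known signals, $q(t)$, $q(0)$ and the states of a finite cascade of integrators. Suppose this is true for $k$. The function $H_{\phi_k}$ is quadratic in $v$, and $\phi_k$, $\dot\phi_k$, $B_{\phi_k}$ are divisible by $D^{2m_k}$. Hence the integrand in \eqref{Iphi} is a polynomial in $\vartheta$, and each of its coefficients requires one more integrator. Multiplication by $D^{m_{k+1}}$ clears the denominators in \eqref{recursion}, which proves the claim. Such a cascade has no finite escape time.

At $\vartheta=\theta$, \eqref{gain} and \eqref{recursion} give inductively
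\begin{equation}
\hat v_{k+1}-\dot q=M_d^{-1}\left(M(q)-M_d\right)(\dot q-\hat v_k)+O(\varepsilon^{k+1})=O(\varepsilon^{k+1}).
\end{equation}
Now take $\phi\triangleq D^{2m_K+1}\varphi$ and $S(\vartheta)\triangleq I_\phi[\hat v_K](T)$. By the same divisibility argument, $S$ is a polynomial map whose coefficients are stored values, and \eqref{gain} gives $S(\theta)=O(\varepsilon^{K+1})$.

To evaluate its Jacobian, first let $q=q_d$. Then $\hat v_K-\dot q_d=O(\Vert\vartheta-\theta\Vert)$ near $\vartheta=\theta$, and \eqref{weak}, applied to the arm with parameters $\vartheta$, yields
\begin{equation}
S(\vartheta)=\int_0^T\phi Y_d\,dt\,(\theta-\vartheta)+O\left(\Vert\vartheta-\theta\Vert^2\right).
\end{equation}
For general $q$, the torque enters the construction only through integrals against known smooth functions. After integration by parts as in \eqref{weak}, these differ by $O(\varepsilon)$ from their values at $q=q_d$. The same is therefore true of the coefficients of $S$, and
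\begin{equation}
\partial_\vartheta S(\theta)=-\int_0^TD(t,\theta)^{2m_K+1}\,t(T-t)\,Y_d^TY_d\,dt+O(\varepsilon).
\end{equation}
By \eqref{rank}, this matrix has a uniformly bounded inverse for small $\varepsilon$.

Finally, define
\begin{equation}
\vartheta_1\triangleq\left(\int_0^T\varphi Y_d\,dt\right)^{-1}\int_0^T\varphi\tau\,dt,\qquad J\triangleq\partial_\vartheta S(\vartheta_1),\qquad\vartheta_{j+1}\triangleq\vartheta_j-J^{-1}S(\vartheta_j).
\end{equation}
We have $\vartheta_1-\theta=O(\varepsilon)$, and Taylor's formula gives
\begin{equation}
\Vert\vartheta_{j+1}-\theta\Vert\leq O(\varepsilon)\Vert\vartheta_j-\theta\Vert+O(\varepsilon^{K+1}).
\end{equation}
Thus $\vartheta_K-\theta=O(\varepsilon^K)$. The vector $\vartheta_K$ is a polynomial in stored values and $1/\det J$. For a sufficiently large integer $L$, the entries of $\cY\triangleq(\det J)^LI_p$ and $\cU\triangleq(\det J)^L\vartheta_K$ are therefore polynomials in stored values. This stack satisfies \eqref{orderK}.
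\end{proof}

\begin{remark}
The dimension of this filter grows rapidly with $K$, and the constants in \eqref{orderK} depend on $K$. Theorem \ref{Thm3} serves to show that Theorem \ref{Thm1} cannot be strengthened to a bound on the order that is common to all stacks. The design \eqref{second} is much smaller: it needs at most $p(p+1)$ integrators.
\end{remark}

\section{Conclusions}

In this study, the residual of a velocity--free history stack was shown to be unavoidable for finite dimensional, analytic, forward complete filters. This holds for almost every parameter vector of a fully unknown revolute arm with at least two joints and distinct consecutive axes, and on an open dense set of motions. When the desired trajectory passes the off--line rank test and the initial velocity is known, the same filters can nevertheless make the residual vanish to any prescribed order in the tracking error.

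\appendices

\section{Proof of Lemma \ref{Lem1}}\label{appA}

Consider monomials $a(x)P^j\tau^\alpha$ in the variables $(x,P,\tau)\in\R^n\times\R\times\R^n$, where $a$ is analytic on $\R^n$ and $\alpha$ is a multi--index. The \emph{weight} of such a monomial is $j+2|\alpha|-1$. It is \emph{reduced} if $j+|\alpha|\geq1$ and if, in the case $\tau^\alpha=\tau_1$, also $a(0)=0$. A \emph{loop} at $x_*$ is a smooth curve $\gamma:\R\to\R^n$ that equals $x_*$ outside a bounded interval. For a combination $\ell$ of reduced monomials, let
\begin{equation}
\Lambda_\gamma\ell\triangleq\int_\R\ell\left(\gamma,\omega(\dot\gamma),\cE[\gamma]\right)du, \label{Lambda}
\end{equation}
which is a polynomial in $\theta$. The following fact is proved in Appendix \ref{appB}.

\begin{lemma}\label{Lem2}
Let $n\geq2$ and $x_*\in\R^n$. Let $\ell$ be a finite sum of reduced monomials multiplied by polynomials in $\theta$. If $\Lambda_\gamma\ell=0$ for all loops at $x_*$ and all $\theta\in\Theta$, then $\ell=0$.
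\end{lemma}

Along a pair $(q,\tau)$, put $P(t)\triangleq\int_0^t\tau_1\,ds$, and let $b$ collect the values $P(t_1),\dots,P(t_N)$ and $\tau(t_0),\dots,\tau(t_N)$. Let $\zeta$ denote the state of a filter of the form \eqref{flow}, \eqref{reset} that does not use $\tau$. We enlarge $\zeta$, and append derivatives of $d$ to $d$, whenever needed.

A \emph{letter} is an expression $\ell(t;x,P,\tau)=a(t,x)P^j\tau^\alpha$ where, on each sampling interval, $a(t,x)$ is an analytic function of $(d(t),\zeta(t),x)$. It is reduced if it is a reduced monomial for each $t$. We abbreviate $\ell(t;q(t),P(t),\tau(t))$ to $\ell(t)$. A \emph{term} of length $l\geq0$ is a functional
\begin{equation}
c\int_{0<s_1<\dots<s_l<T}\ell_1(s_1)\cdots\ell_l(s_l)\,ds_1\cdots ds_l, \label{term}
\end{equation}
where $c$ is a polynomial in $(b,\theta)$ whose coefficients are continuous functions of the values $\zeta(t_i^\pm)$ and $q(t_i)$. The weight of a term is the sum of the weights of its letters.

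\emph{Step 1: $\Phi$ is a finite sum of terms.} Replace $\tau$ by $s\tau$ and expand $\xi=\xi_0+s\xi_1+s^2\xi_2+\cdots$. The signal $\xi_0$ does not depend on $\tau$. Include it in $\zeta$, together with the transition matrix $\Psi$ of $\partial_\xi A_i(d,\xi_0,q,0)$ and the inverse of $\Psi$, both reset to the identity at each $t_i$. For $k\geq1$ and $t_{i-1}<t<t_i$, variation of constants gives
\begin{equation}
\xi_k(t)=\Psi(t)\left(\xi_k(t_{i-1}^+)+\int_{t_{i-1}}^t\Psi^{-1}\Pi_k\,d\sigma\right),
\end{equation}
where $\Pi_k$ is a polynomial in $\tau,\xi_1,\dots,\xi_{k-1}$ with coefficients analytic in $(d,\xi_0,q)$. Likewise, $\xi_k(t_i^+)$ is a polynomial in $\tau(t_i),\xi_1(t_i^-),\dots,\xi_k(t_i^-)$ with coefficients analytic in $(\xi_0(t_i^-),q(t_i))$.

A product of iterated integrals is a sum of iterated integrals, as is seen by ordering the integration variables. Also, a letter may be set to zero on any sampling interval. Induction on $i$ and $k$ therefore expresses each entry of $\xi_k(t)$ as a finite sum of expressions \eqref{term} with upper limit $t$, multiplied by analytic functions of $\zeta(t)$. Expanding $h(\xi(T^+))$ completes this step.

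\emph{Step 2: all letters may be taken to be reduced.} We use lexicographic induction on the pair formed by the total degree in $\tau$ of the letters of a term and its length. In each letter with $\tau^\alpha=\tau_1$, split the coefficient into $a(t,x)-a(t,0)$ and $a_0(t)\triangleq a(t,0)$.

If a resulting term contains a letter $a_0P^j\tau_1$, integrate this letter between the neighboring variables $s_-<s_+$, which may be $0$ or $T$. Since $\dot P=\tau_1$,
\begin{eqnarray}
(j+1)\int_{s_-}^{s_+}a_0P^j\tau_1\,ds&=&\Big[a_0P^{j+1}\Big]_{s_-}^{s_+}-\int_{s_-}^{s_+}\dot a_0P^{j+1}ds \nonumber\\
&&-\sum_{s_-<t_i<s_+}\left(a_0(t_i^+)-a_0(t_i^-)\right)P(t_i)^{j+1}.
\end{eqnarray}
Here $\dot a_0$ is analytic in $(d,\dot d,\zeta,q)$. The boundary values are absorbed by the neighboring letters or by $c$. The jumps are absorbed by $c$, and the condition $s_-<t_i<s_+$ is imposed by setting the neighboring letters to zero on suitable sampling intervals. All the new terms have lower degree in $\tau$.

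Any other term that is not yet reduced contains a letter with $j=|\alpha|=0$. Append the integral of this letter to $\zeta$ and integrate the letter out. The length decreases and the degree is unchanged, which completes the induction.

\emph{Step 3: insertion of loops.} Let $W$ be the largest weight of a term of $\Phi$, and let $l$ be the largest length among the terms of weight $W$. Call the terms of weight $W$ and length $l$ \emph{leading}. It suffices to prove that their sum vanishes on $\cQ\times\cT\times\R^p$, since they can then be deleted and the argument repeated.

Fix $q\in\cQ$, $\theta\in\Theta$ and times $0<\sigma_1<\dots<\sigma_l<T$ that are not sampling instants. Let $\gamma_r$ be a loop at $q(\sigma_r)$ that is constant for $|u|\geq u_0$. For $Q\subset\{1,\dots,l\}$ and small $\delta>0$, consider the motion
\begin{equation}
q^{Q,\delta}(t)\triangleq q(t)+\sum_{r\in Q}\left[\gamma_r\left(\frac{t-\sigma_r}{\delta}\right)-q(\sigma_r)\right]
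\end{equation}
with its torque $Y[q^{Q,\delta}]\theta$. This motion is bounded uniformly in $\delta$ and differs from $q$ only in the windows $|t-\sigma_r|\leq u_0\delta$. By Gronwall's inequality, $\zeta$ converges uniformly to its unperturbed value as $\delta\to0$. Outside the windows, $\tau$ is unchanged and, by \eqref{mom}, $P$ changes by $O(\delta)$. In particular, every factor $c$ converges to its unperturbed value. In a window with $r\in Q$, put $t=\sigma_r+\delta u$. Then \eqref{modal} and \eqref{mom} give
\begin{equation}
\left(q^{Q,\delta},\ \delta P,\ \delta^2\tau\right)\to\left(\gamma_r,\ \omega(\dot\gamma_r),\ \cE[\gamma_r]\right)
\end{equation}
uniformly in $u$. The same holds for $r\notin Q$ with $\gamma_r$ replaced by the constant loop.

Consequently, for a letter of weight $w\geq0$, the integral of $\delta^w|\ell(t)|$ over $[0,T]$ stays bounded. In window $r$, the measure $\delta^w\ell(t)\,dt$ converges, in the variable $u$, to the integrand of $\Lambda_{\gamma_r}\ell(\sigma_r;\cdot)$ if $r\in Q$, and to zero otherwise. Outside the windows it has a bounded density whose limit does not depend on $Q$. By hypothesis,
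\begin{equation}
\delta^W\sum_Q(-1)^{l-|Q|}\,\Phi\left(q^{Q,\delta},Y[q^{Q,\delta}]\theta,\theta\right)=0. \label{alternating}
\end{equation}
Terms of weight less than $W$ contribute nothing in the limit. For a term of weight $W$, split the domain of integration according to which window, if any, contains each variable. Each piece has a limit by dominated convergence. If window $r$ contains no variable, this limit does not depend on whether $r\in Q$, and it cancels in \eqref{alternating}. The only pieces that remain come from leading terms and have $s_r$ in window $r$ for every $r$. Therefore
\begin{equation}
\sum_{\text{leading}}c\,\prod_{r=1}^l\Lambda_{\gamma_r}\ell_r(\sigma_r;\cdot)=0, \label{leading}
\end{equation}
where $\zeta$ and $b$ are those of the unperturbed motion. For $l=0$ the product is empty.

\emph{Step 4: conclusion.} Equation \eqref{leading} remains true when $b$ is replaced by an arbitrary vector $b^*$. To see this, modify $q$ in shrinking neighborhoods of the $t_i$ by amounts that tend to zero uniformly. Keep $q(t_i)$ and $\dot q(0)$ fixed, and assign prescribed values to $\dot q(t_i)$ for $i\geq1$ and to $\ddot q(t_i)$ for $i\geq0$. Since $M$ is positive definite, \eqref{mom} and \eqref{modal} allow these values to be chosen so that $b\to b^*$. The points $q(\sigma_r)$ are unchanged and $\zeta$ converges to its original value, so we may pass to the limit in \eqref{leading}.

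With $q$, $b^*$ and the $\sigma_r$ fixed, \eqref{leading} now holds for all loops and all $\theta\in\Theta$. Applying Lemma \ref{Lem2} to one factor after another yields
\begin{equation}
\sum_{\text{leading}}c\,\prod_{r=1}^l\ell_r(\sigma_r;x^r,P^r,\tau^r)=0
\end{equation}
for all $(x^r,P^r,\tau^r)$ and all $\theta$. Given any $\tau\in\cT$, take for $b^*$ its vector $b$, take $(x^r,P^r,\tau^r)=(q,P,\tau)(\sigma_r)$, and integrate over the $\sigma_r$. The leading terms sum to zero, which proves Lemma \ref{Lem1}.

\section{Proof of Lemma \ref{Lem2}}\label{appB}

In this appendix the configuration is denoted by $x$, and $\partial_j\triangleq\partial/\partial x_j$. Symmetric matrices are identified with quadratic forms. For a vector field $X$ with components $X^k$, the Lie derivative of $M$ is
\begin{equation}
(\cL_XM)_{ij}=\sum_k\left(X^k\partial_kM_{ij}+M_{kj}\partial_iX^k+M_{ik}\partial_jX^k\right). \label{Lie}
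\end{equation}
Direct differentiation shows that, along every smooth curve,
\begin{equation}
\frac d{dt}\left(X^TM\dot x\right)=X^T\cE[x]+\frac12\dot x^T(\cL_XM)\dot x. \label{Noether}
\end{equation}

\begin{lemma}\label{Lem3}
Let $n\geq2$. Let the function $f$ and the vector field $X$ be polynomials in $\theta$ whose coefficients are analytic on $\R^n$.

(a) If $f\omega$ is closed for all $\theta\in\Theta$, then $f=0$.

(b) If $\cL_XM=f\omega^2$ and $X^1(0)=0$ for all $\theta\in\Theta$, then $X=0$ and $f=0$.
\end{lemma}

\begin{proof}
The hypotheses are polynomial identities and so hold for all $\theta$. By composing with the linear map of Assumption \ref{Ass1}, we may take $\theta$ to be the full parameter list. Let $z_i$ be the unit direction of axis $i$ and $o_i$ a point on that axis.

\emph{Step 1: at each $x$, the linear forms $M_{11}$, $\partial_2M_{11}$, $M_{12}$ in $\theta$ are independent.} A mass on link 1 that is off its axis contributes to the first form only, so it suffices to treat the other two. Put $v_i(y)\triangleq z_i\times(y-o_i)$. A unit point mass on link 2, located at $y\in\R^3$, gives
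\begin{equation}
M_{12}=v_1\cdot v_2,\qquad\partial_2M_{11}=2v_1\cdot(z_1\times v_2).
\end{equation}
There is a point $y_0$ on axis 1 with $z_1\times v_2(y_0)\neq0$. Otherwise rotations about axis 2 would preserve axis 1, and the two lines would coincide. To first order in $y-y_0$, the two expressions are the scalar products of $z_1\times(y-y_0)$ with $v_2(y_0)$ and with $2z_1\times v_2(y_0)$. The projections of these two vectors onto the plane normal to $z_1$ are nonzero and orthogonal, which proves independence.

\emph{Step 2: a first order equation.} Let $Z\triangleq M_{11}\partial_2-M_{12}\partial_1$. Suppose that $g$ is polynomial in $\theta$, analytic in $x$, and satisfies
\begin{equation}
Zg+(\partial_2M_{11})g=0 \label{pdeA}
\end{equation}
or, with $n=2$ and $D=\det M$,
\begin{equation}
D\left(Zg-\tfrac12(\partial_2M_{11})g\right)+\tfrac12M_{11}(\partial_2D)g=0. \label{pdeB}
\end{equation}
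We show that $g=0$. If not, fix $x_3,\dots,x_n$ so that $g$ is not identically zero. The linear form $M_{11}|_{x_2=0}$ does not depend on $x_1$ or $x_2$. We may therefore divide $g$ by the highest power of this form that divides it, without affecting the equation. Restrict $\theta$ to the hyperplane on which the form vanishes. There,
\begin{equation}
M_{11}=\mu x_2+O(x_2^2),\qquad M_{12}=\nu+O(x_2),\qquad g=x_2^mg_m(x_1,\theta)+O(x_2^{m+1}),
\end{equation}
with $m\geq0$ and $g_m\not\equiv0$. By Step 1, $\mu$ and $\nu$ can be taken as two of the linear coordinates on the hyperplane. In \eqref{pdeB} we also have $D=-\nu^2+O(x_2)$. Comparing the coefficients of $x_2^m$ gives, in the two cases,
\begin{equation}
(m+1)\mu g_m=\nu\,\partial_1g_m\qquad\text{or}\qquad\left(m-\tfrac12\right)\mu g_m=\nu\,\partial_1g_m.
\end{equation}
In each case the left hand side has higher degree in $\mu$ than the right hand side, a contradiction.

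\emph{Step 3: part (a), and part (b) for $n=2$.} If $f\omega$ is closed, then $\partial_2(fM_{11})=\partial_1(fM_{12})$. This is \eqref{pdeA} for $f$, and (a) follows.

For (b) with $n=2$, regard $Z$ as the vector $(-M_{12},M_{11})^T$. Then $\omega(Z)=0$, $MZ=(0,D)^T$ and $Z^T(\partial_2M)Z=M_{11}\partial_2D-D\partial_2M_{11}$. The identity $Z^T(\cL_XM)Z=0$ is thus \eqref{pdeB} for the component $X^2$, which must vanish. The hypothesis becomes $2\,dX^1=f\omega$. By (a), $f=0$, and so $X^1=X^1(0)=0$.

\emph{Step 4: part (b) for $n\geq3$, by induction.} Write $\theta=(\bar\theta,\theta^\circ)$, where $\theta^\circ$ contains the inertial parameters of link $n$. Accordingly, $M=\bar M+M^\circ$. The matrix $\bar M$ is the inertia matrix of the first $n-1$ links, padded with zeros, and it does not depend on $x_n$. Let $\bar\omega$ be the one--form of $\bar M$, and let $\cE^\circ$ be the inertial torque of $M^\circ$. The entry $M^\circ_{nn}$ is a nonzero linear form in $\theta^\circ$ that does not depend on $x$.

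Suppose that $(X,f)\neq0$. Let $(X_0,f_0)$ be its nonzero homogeneous part of lowest degree in $\theta^\circ$, and let $(X_1,f_1)$ be the part whose degree is one higher. Then $\cL_{X_0}\bar M=f_0\bar\omega^2$. The $(j,n)$ entries of this identity show that $X_0^1,\dots,X_0^{n-1}$ do not depend on $x_n$. For fixed $x_n$, the upper left block is the equation of (b) for the shorter arm. We apply the induction hypothesis to each coefficient with respect to the parameters that this arm does not contain, and obtain $f_0=0$ and $X_0=g\,\partial_n$ with $g\not\equiv0$. The next degree now gives
\begin{equation}
\cL_{X_1}\bar M+\cL_{g\partial_n}M^\circ=f_1\bar\omega^2. \label{next}
\end{equation}
The $(n,n)$ entry of \eqref{next} is $2M^\circ_{nn}\partial_ng=0$, so $\partial_ng=0$. For $j<n$, put $\chi_j\triangleq(\bar MX_1)_j+gM^\circ_{nj}$. The $(j,n)$ entry is $\partial_n\chi_j=-M^\circ_{nn}\partial_jg$, and hence $\partial_n^2\chi_j=0$.

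Fix $\bar\theta$ in the nonempty open set on which the shorter arm has positive definite inertia and $g$ is not identically zero in $(x,\theta^\circ)$. Let $\bar x(t)$ be a geodesic of that inertia metric with $\bar\omega(\dot{\bar x}(0))=0$. It exists for all time because the metric is periodic, and $\bar\omega(\dot{\bar x})\equiv0$ by Property \ref{P2}. Along the curve $(\bar x(t),x_n)$ with $x_n$ constant, \eqref{Noether} and \eqref{next} give
\begin{equation}
\frac d{dt}\sum_{j<n}\chi_j\dot{\bar x}_j=g\,\cE^\circ_n.
\end{equation}
Differentiating twice with respect to $x_n$ yields $g\,\partial_n^2\cE_n^\circ=0$. Now $g\neq0$ on a dense set of $(\bar x,\theta^\circ)$, and $\partial_n^2\cE_n^\circ$ is continuous in $\theta^\circ$ and in the initial data of the geodesic. Thus $\partial_n^2\cE^\circ_n=0$ along all these geodesics and for all $\theta^\circ$. Being periodic in $x_n$, the torque $\cE_n^\circ$ does not depend on $x_n$.

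Take link $n$ to be a unit point mass at $o_n+y$, where $o_n$ is fixed in link $n-1$ and $y$ is a unit vector normal to $z_n$. If $\varpi$ denotes the angular velocity of link $n-1$, then
\begin{equation}
\cE^\circ_n=\ddot o_n\cdot(z_n\times y)+\dot\varpi\cdot z_n+(\varpi\cdot y)\left(\varpi\cdot(z_n\times y)\right).
\end{equation}
As $x_n$ varies, $y$ turns about $z_n$, and the first and second harmonics in $x_n$ must vanish. Hence $\ddot o_n$ and $\varpi$ are parallel to $z_n$. It follows that $z_n$ is constant and that $z_n\times o_n$ has zero second derivative. The latter vector is bounded because all joints are revolute, so it is constant as well.

Let $h$ be any component of $(z_n,z_n\times o_n)$. It is a function of $\bar x$ that does not depend on $\theta$, and we have shown that $dh$ vanishes on the kernel of $\bar\omega$. That is,
\begin{equation}
\bar M_{11}\partial_jh=\bar M_{1j}\partial_1h,\qquad j<n,
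\end{equation}
for an open set of $\bar\theta$. Step 1, applied to the shorter arm with $j=2$, gives $\partial_1h=0$, and then $dh=0$. Since $(z_n,z_n\times o_n)$ determines axis $n$, this axis does not move when joint $n-1$ turns. It therefore coincides with axis $n-1$, contrary to Assumption \ref{Ass1}.
\end{proof}

We can now prove Lemma \ref{Lem2}. Replacing $\gamma(u)$ by $\gamma(\lambda u)$ with $\lambda>0$ multiplies the contribution of weight $w$ to \eqref{Lambda} by $\lambda^w$. We may thus assume that $\ell$ has a single weight $w$.

Fix $\theta\in\Theta$. By mollification, \eqref{Lambda} also vanishes on loops that are $C^1$ and piecewise smooth. Let $E(x,v)$ be the integral of $\ell$ along a path of this regularity from the state $(x_*,0)$ to the state $(x,v)$. Any two such paths can be closed by the same return path, so $E$ is well defined and $\ell=\dot E$ along curves. Choosing the cubic interpolant on a unit interval shows that $E$ is smooth. Time scaling gives $E(x,\lambda v)=\lambda^wE(x,v)$, so $E$ is a homogeneous polynomial of degree $w$ in $v$.

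Express $E$ in terms of the momentum $\pi\triangleq Mv$, for which $\pi_1=P$ and $\dot\pi=\tau+\frac12\nabla_x(v^TMv)$. At a given instant, $x$, $\pi$ and $\tau=\cE[x]$ can be assigned independently, and $\dot E$ is affine in $\tau$. Hence
\begin{equation}
\ell=f(x)P^{w+1}+P^{w-1}X(x)^T\tau,\qquad\nabla_\pi E=\pi_1^{w-1}X, \label{form}
\end{equation}
where $X=0$ if $w=0$. As coefficients of $\ell$, both $f$ and $X$ are analytic in $x$ and polynomial in $\theta$. Since $\ell$ is reduced, $X^1(0)=0$.

If $w=0$, then $dE=f\omega$, and Lemma \ref{Lem3}(a) gives $f=0$. If $w=1$, then $E=X^TMv$. By \eqref{Noether}, $\cL_XM=2f\omega^2$, and Lemma \ref{Lem3}(b) gives $X=0$ and $f=0$. If $w\geq2$, the symmetry of the second derivatives of $E$ in \eqref{form} forces $X^j=0$ for $j\geq2$, so that $E=X^1\pi_1^w/w$. Since $\dot\pi_1=\tau_1$, we obtain $dX^1=wf\omega$. Lemma \ref{Lem3}(a) gives $f=0$, and then $X^1=X^1(0)=0$. In every case $\ell=0$, which proves Lemma \ref{Lem2}.

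\begin{thebibliography}{99}

\bibitem{Chowdhary} G. Chowdhary and E. Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{Kamalapurkar17} R. Kamalapurkar, B. Reish, G. Chowdhary, and W. E. Dixon, ``Concurrent learning for parameter estimation using dynamic state-derivative estimators,'' \emph{IEEE Trans. Automatic Control}, vol. 62, 2017.

\bibitem{Parikh} A. Parikh, R. Kamalapurkar, and W. E. Dixon, ``Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives,'' arXiv:1512.03464, 2015.

\bibitem{PanYu} Y. Pan and H. Yu, ``Composite learning robot control with guaranteed parameter convergence,'' \emph{Automatica}, vol. 89, 2018.

\bibitem{Romero} J. G. Romero, R. Ortega, and A. Bobtsov, ``Parameter estimation and adaptive control of Euler--Lagrange systems using the power balance equation parameterization,'' arXiv:2106.08248, 2021.

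\bibitem{Cervantes} L. Cervantes-P\'erez, J. G. Romero, R. Ortega, V. Santib\'a\~nez, and J. Sandoval, ``Three high performance global tracking composite adaptive controllers for fully actuated Euler--Lagrange systems: Experimental validation,'' arXiv:2609.27010, 2026.

\bibitem{KamalapurkarLin} R. Kamalapurkar, ``Online output-feedback parameter and state estimation for second order linear systems,'' in \emph{Proc. American Control Conf.}, 2017.

\bibitem{KamalapurkarNL} R. Kamalapurkar, ``Simultaneous state and parameter estimation for second-order nonlinear systems,'' arXiv:1703.07068, 2017.

\bibitem{ZTO} E. Zergeroglu, E. Tatlicioglu, and S. Obuz, ``Concurrent learning based adaptive control of Euler Lagrange systems with guaranteed parameter convergence,'' arXiv preprint, June 2022.

\bibitem{Spong} M. W. Spong, ``Remarks on robot dynamics: Canonical transformations and Riemannian geometry,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 1992.

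\bibitem{Venkatraman} A. Venkatraman, R. Ortega, I. Sarras, and A. van der Schaft, ``Speed observation and position feedback stabilization of partially linearizable mechanical systems,'' \emph{IEEE Trans. Automatic Control}, vol. 55, 2010.

\bibitem{Lesiak} C. Lesiak and A. J. Krener, ``The existence and uniqueness of Volterra series for nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol. 23, 1978.

\bibitem{Chen} K.-T. Chen, ``Iterated path integrals,'' \emph{Bull. Amer. Math. Soc.}, vol. 83, 1977.

\bibitem{DDMS} M. Deneufch\^atel, G. H. E. Duchamp, V. Hoang Ngoc Minh, and A. I. Solomon, ``Independence of hyperlogarithms over function fields via algebraic combinatorics,'' in \emph{Algebraic Informatics}, Springer, 2011.

\bibitem{Shinbrot} M. Shinbrot, ``On the analysis of linear and nonlinear systems,'' \emph{Trans. ASME}, vol. 79, 1957.

\bibitem{Levant} A. Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol. 34, 1998.

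\bibitem{Gautier} M. Gautier, A. Janot, and P.-O. Vandanjon, ``A new closed-loop output error method for parameter identification of robot dynamics,'' \emph{IEEE Trans. Control Systems Technology}, vol. 21, 2013.

\end{thebibliography}

\end{document}
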